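\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\var{\mathrm{var}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\F{\mathcal{F}}
\def\cp{\stackrel{p}{\rightarrow}}
\def\cd{\stackrel{d}{\rightarrow}}
\title{A Short Proof of Asymptotic Normality for\\ High Dimensional Weighted Sign Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of \citet{feng} that weighted
spatial sign statistics have a normal null limit in high dimensions. Given
the absolute values of the principal component scores, the statistic is
exactly a sum of independent terms, so Lyapunov's theorem applies. The
weight function is arbitrary, and one of the original trace conditions is
not needed. For the optimal inverse norm weight, the limit under local
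alternatives follows with no added assumption. For general weights that
second result is false as originally stated, and we prove a corrected version.

\vspace{0.2cm}\noindent{\bf Keywords}: Elliptical symmetry;
High-dimensional data; Lyapunov's theorem; Spatial sign.
\end{abstract}

\section{Introduction}
Many tests for a high dimensional location parameter average inner
products over pairs of observations. \citet{cq} use the observations
themselves, and \citet{wpl} use their spatial signs. \citet{feng} places both
tests in one family by multiplying each sign by a function of the norm. His
main theorem gives the normal null limit of the whole family, and from it
he derives a local power function which is maximized by the inverse norm
weight. \citet{flm} and \citet{yzf} develop the resulting test further.

Two methods have been used to prove such limits. The first is the
martingale central limit theorem, as in \citet{cq}, \citet{feng} and
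\citet{pv}. The second is Lindeberg's replacement of the observations by
Gaussian vectors, followed by a limit theorem for a Gaussian quadratic form.
\citet{hldg} apply it to general $U$-statistics, and \citet{zf} give a short
treatment of unweighted signs that also covers non-normal limits. Both
methods proceed one observation at a time. To reach Feng's theorem, both
must also bound higher moments of the inner products and compare the
covariance matrix of the weighted signs with the scatter matrix. This is
delicate, because the weight and the sign of an observation are in general
dependent. \citet{feng} replaces the Euclidean norm inside the weight by
the Mahalanobis norm, a step that continuity of the weight function alone
does not justify.

Here we sum over coordinates instead of observations. An elliptical law is
invariant under reflection of each principal axis separately, and these
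reflections preserve the weights. After conditioning on absolute values,
the axes therefore make independent contributions to the statistic, and
only the two hypotheses of Lyapunov's theorem remain to be checked. There is
no martingale and no replacement scheme, and the covariance matrix of the
weighted signs never appears. The dependence between weight and sign is
handled by the Cauchy--Schwarz inequality.

Conditioning on absolute values is an old device. \citet{efron} uses it for
Student's statistic, and \citet{k07,k09} for linear functionals of vectors
with coordinatewise symmetric laws. Reflection of principal axes is also the
usual way to diagonalize a spatial sign covariance matrix; see, for example,
\citet[Proposition A.1]{fzw}. We have not seen these ideas used to obtain
the limit law of the present statistics.

\section{Weighted Sign Tests}
\subsection{Null Distribution}
Let $X_i=\theta+\Sigma^{1/2}\varepsilon_i$, $1\le i\le n$, where the
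$\varepsilon_i$ are i.i.d.\ with a spherically symmetric density on
$\mathbb{R}^p$ and $\Sigma$ is positive definite. \citet{feng} takes the
diagonal entries of $\Sigma$ to be one; we assume only $\tr(\Sigma)=p$.
Write $r_i=\|X_i\|$ and $U(x)=x/\|x\|$. For a real Borel function $K$ on
$(0,\infty)$, the statistic for testing $H_0:\theta=0$ is
\[
W_n=\frac{1}{n(n-1)}\sum_{i\ne j}V_i^TV_j,\qquad V_i=K(r_i)U(X_i).
\]
Put $\nu_l=E\{K^l(r_1)\}$, assume $0<\nu_2<\infty$, and let
$\sigma_n^2=2n^{-2}p^{-2}\nu_2^2\tr(\Sigma^2)$. Limits are taken as
$n\to\infty$, and $p$, $\theta$, $\Sigma$, $K$ and the law of
$\varepsilon_1$ may all depend on $n$. We use two conditions.
\begin{itemize}
\item[(C1)] $\tr(\Sigma^4)=o\{\tr^2(\Sigma^2)\}$.
\item[(C2)] $\nu_4=O(\nu_2^2)$.
\end{itemize}
Condition (C1) forces $p\to\infty$. Feng assumes in addition that $K$ is
continuous and that $\tr(\Sigma^2)-p=o(p^2/n)$. The following result thus
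contains his Theorem 1, and it imposes no relation between $n$ and $p$.

\begin{thm}\label{th1}
If $H_0$, (C1) and (C2) hold, then $W_n/\sigma_n\cd N(0,1)$.
\end{thm}

The proof consists of Lemma \ref{le1} and Section A1 of the appendix.

\subsection{Local Alternatives and the Optimal Weight}
Let $h(t)=K(t)/t$ and $c_0=E\{h(r_1)\}$, assumed finite. As in
\citet{feng}, $r_1$ is still $\|X_1\|$ when $\theta\ne0$. Consider the
following conditions.
\begin{itemize}
\item[(C3)] $c_0^2\|\theta\|^2=O(\sigma_n)$.
\item[(C4)] $h>0$, and $|\log\{h(s)/h(t)\}|\le L|\log(s/t)|$ for all
$s,t>0$ and a fixed $L\ge1$.
\item[(C5)] $E\{h^2(r_1)\}=O(c_0^2)$.
\end{itemize}
Condition (C3) is the first half of Feng's condition on the alternative; we
do not need the second half,
$\theta^T\Sigma\theta=o(npc_0^{-2}\sigma_n)$. His Theorem 2 is stated
without (C4) and (C5), but Section 3 shows that it fails if either is
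omitted. Every power $K(t)=t^a$ satisfies (C4). Condition (C5) is trivial for
$K(t)=t$ and coincides with (C2) for $K(t)=t^{-1}$, so nothing has been added
for these two weights. For $K=1$ it is an inverse moment condition of the
kind assumed by \citet{yzf}.

\begin{thm}\label{th2}
If (C1)--(C5) hold, then
\begin{equation}\label{alt}
(W_n-c_0^2\|\theta\|^2)/\sigma_n\cd N(0,1).
\end{equation}
In particular, (C1)--(C3) suffice when $K(t)=t^{-1}$ or $K(t)=t$.
\end{thm}

Feng's optimality argument now applies to all weights covered by Theorem
\ref{th2}. We have
\[
P(W_n>z_\alpha\sigma_n)=\Phi\left(-z_\alpha+\frac{c_0^2}{\nu_2}\,
\frac{np\|\theta\|^2}{\sqrt{2\tr(\Sigma^2)}}\right)+o(1),
\qquad z_\alpha=\Phi^{-1}(1-\alpha),
\]
and $c_0^2/\nu_2\le E(r_1^{-2})$ by the Cauchy--Schwarz inequality, with
equality for $K(t)=t^{-1}$.

\section{Counterexamples}
In both examples $\Sigma=I_p$ and $\varepsilon_i=R_iu_i$, with $u_i$ uniform
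on the unit sphere and independent of $R_i>0$. Both of Feng's trace
conditions then hold, and his condition on $\theta^T\Sigma\theta$ follows
from (C3). We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$
and $\infty$.

\medskip\noindent{\bf Example 1} (only (C5) fails).
Take $K=1$, $p=n^4$ and $\|\theta\|=n^{-4}$, so that
$\sigma_n=\sqrt2\,n^{-3}$. Let $R_i$ be uniform on
$[\|\theta\|/4,\|\theta\|/2]$ with probability $n^{-3/2}$, and uniform on
$[1,2]$ otherwise. Then $c_0\|\theta\|\asymp n^{-3/2}$, so
$c_0^2\|\theta\|^2\asymp\sigma_n$ and (C1)--(C4) hold. With probability
tending to one every $R_i\ge1$, in which case
$\|U(X_i)-u_i\|\le2n^{-4}$ for all $i$. Replacing the $X_i$ by the
$\varepsilon_i$ then changes $W_n$ by at most $4n^{-4}=o(\sigma_n)$. Theorem
\ref{th1} gives $W_n/\sigma_n\cd N(0,1)$, so \eqref{alt} fails.

\medskip\noindent{\bf Example 2} (only (C4) fails).
Take $K(t)=t\{2+\sin(t^2)\}$, $p=n$ and $\|\theta\|^2=p^{-1/2}$, and let
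$R_i^2$ be uniform on $[2\pi p,2\pi p+p^{-1}]$. Since $1\le h\le3$ and
$r_1^2\asymp p$, we have $\sigma_n\asymp\|\theta\|^2$, and (C1)--(C3) and
(C5) hold. Put $y=\theta^T\varepsilon_1$ and
$\phi=R_1^2+\|\theta\|^2-2\pi p$. Then $h(r_1)=2+\sin(\phi+2y)$, where
$\phi\to0$ uniformly, $E(y^2)=\{2\pi+o(1)\}\|\theta\|^2$ and
$E(y^4)=O(\|\theta\|^4)$. By symmetry $\mu=E(V_1)$ is parallel to $\theta$,
and
\[
\theta^T\mu=c_0\|\theta\|^2+E\{y\sin(2y)\cos\phi\}
=\{c_0+4\pi+o(1)\}\|\theta\|^2.
\]
As $E(W_n)=\|\mu\|^2$, the mean of the left side of \eqref{alt} is
$\asymp1$. Also $E(a^TV_1)^2\le9E(a^TX_1)^2=O(\|a\|^2)$ uniformly in $a$, so
\[
\var(W_n)\le\frac4nE(\mu^TV_1)^2+\frac{2}{n(n-1)}E(V_1^TV_2)^2
=O(p^{-1})=O(\sigma_n^2).
\]
The left side of \eqref{alt} is thus bounded in $L^2$ while its mean does
not tend to zero, so \eqref{alt} fails.

\section{Discussion}
The reduction to independent summands uses only the invariance of the data
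under coordinate reflections in some orthonormal basis. That basis need not
be known, since $W_n$ does not depend on it. Ellipticity enters the proof of
Theorem \ref{th1} otherwise only through the law of the unweighted sign,
which explains why $K$ can be arbitrary under $H_0$. We have not revisited
the estimation of $\sigma_n$, or the variant with estimated marginal scales
in Appendix A of \citet{feng}. Estimated scales do not in general respect
reflections of the principal axes, so that variant needs a separate
approximation step.

\section*{Appendix: Technical Details}
The only central limit theorem we use is Lyapunov's
\citep[Theorem 27.3]{bill}: if, for each $n$, the variables
$Y_1,\dots,Y_p$ are independent and centered, with $\sum_kE(Y_k^2)\to1$ and
$\sum_kE(Y_k^4)\to0$, then $\sum_kY_k\cd N(0,1)$.

The theorems are unaffected by rotating the data or multiplying $K$ by a
positive constant. So assume $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$ and
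$\nu_2=1$. Let $\lambda=\max_k\lambda_k$ and
$\tau=\{\tr(\Sigma^2)\}^{1/2}$, so that $\sigma_n=\sqrt2\,\tau/(np)$. Since
$\tau^2\le\lambda p$ and $\lambda^4\le\tr(\Sigma^4)$, (C1) gives
\begin{equation}\label{eig}
\tau/p\le\lambda/\tau\to0,\qquad\text{and hence}\qquad\lambda/p\to0.
\end{equation}
Below, $n$ is large and $C$ denotes constants independent of $n$. Put
$U_i=U(X_i-\theta)$. The direction of $\varepsilon_1$ is uniform, like that
of $Z\sim N(0,I_p)$, so
\begin{equation}\label{rep}
U_1\stackrel{d}{=}\frac{\Sigma^{1/2}Z}{\sqrt{pQ}},\qquad
Q=\frac1p\sum_k\lambda_kZ_k^2.
\end{equation}

\begin{lemma}\label{le1}
Under (C1), $Q\cp1$ and $E(Q^{-8})\le C$. Moreover,
$E(a^TU_1)^8\le C(a^T\Sigma a/p)^4$ for all $a\in\mathbb{R}^p$.
\end{lemma}
\noindent{\it Proof.} We have $E(Q)=1$ and $\var(Q)=2\tau^2/p^2\to0$. Once
$32\lambda\le p$, the arithmetic--geometric mean inequality with weights
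$\lambda_k/p$, followed by Jensen's inequality, gives
\[
E(Q^{-8})\le\prod_kE|Z_k|^{-16\lambda_k/p}
\le\prod_k\big(E|Z_1|^{-1/2}\big)^{32\lambda_k/p}
=\big(E|Z_1|^{-1/2}\big)^{32}<\infty.
\]
The last claim follows from \eqref{rep} and the Cauchy--Schwarz inequality,
because $a^T\Sigma^{1/2}Z\sim N(0,a^T\Sigma a)$. \hfill$\Box$

\subsection*{A1: Proof of Theorem 1}
Write $w_i=K(r_i)$, so that $V_i=w_iU_i$, and split the statistic by
coordinates:
\[
n(n-1)W_n=\sum_{k=1}^pT_k,\qquad T_k=\sum_{i\ne j}V_{ik}V_{jk}.
\]
Let $\F$ be generated by all the $|X_{ik}|$. The density of $X_i$ is even in
each coordinate, so the $np$ signs of the $X_{ik}$ are independent fair
signs, independent of $\F$. Each $V_{ik}$ is the sign of $X_{ik}$ times the
$\F$-measurable number $K(r_i)|X_{ik}|/r_i$. Hence, \emph{given $\F$, the
variables $T_1,\dots,T_p$ are independent and centered}.

Put $s_n^2=2n(n-1)\tau^2/p^2$. It suffices to show that
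\begin{equation}\label{lyap}
s_n^{-2}\sum_kE(T_k^2\mid\F)\cp1,\qquad
s_n^{-4}\sum_kE(T_k^4\mid\F)\cp0.
\end{equation}
Indeed, every subsequence then has a further subsequence along which both
limits hold almost surely. Along it, Lyapunov's theorem gives
$P(\sum_kT_k\le xs_n\mid\F)\to\Phi(x)$ almost surely, and we may take
expectations. So $\sum_kT_k/s_n\cd N(0,1)$, and the theorem follows because
$n(n-1)\sigma_n/s_n\to1$.

\medskip\noindent{\it Second moments.} Products of distinct pairs of signs
are orthogonal, so $E(T_k^2\mid\F)=2\sum_{i\ne j}V_{ik}^2V_{jk}^2$. The first
expression in \eqref{lyap} therefore equals
\begin{equation}\label{cvar}
\frac1{n(n-1)}\sum_{i\ne j}w_i^2w_j^2H_{ij},\qquad
H_{ij}=\frac{p^2}{\tau^2}\sum_kU_{ik}^2U_{jk}^2.
\end{equation}
By \eqref{rep}, $H_{12}$ has the law of $B/(QQ')$, where $(Z',Q')$ is an
independent copy of $(Z,Q)$ and
$B=\tau^{-2}\sum_k\lambda_k^2(Z_kZ_k')^2$. Here $E(B)=1$,
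$\var(B)=8\tr(\Sigma^4)/\tau^4\to0$, and $E(B^8)\le E(Z_1Z_1')^{16}$ by
convexity. By Lemma \ref{le1}, $H_{12}\cp1$ and
$E(H_{12}^4)\le\{E(B^8)\}^{1/2}E(Q^{-8})\le C$. Thus $H_{12}\to1$ in $L^2$,
and
\[
E\big(w_1^2w_2^2|H_{12}-1|\big)\le\nu_4\{E(H_{12}-1)^2\}^{1/2}\to0.
\]
So replacing every $H_{ij}$ by $1$ changes the average in \eqref{cvar} by
$o_p(1)$. By (C2) and the inequalities of Chebyshev and Markov,
\[
\sum_{i\ne j}w_i^2w_j^2=\Big(\sum_iw_i^2\Big)^2-\sum_iw_i^4
=n^2\{1+o_p(1)\}.
\]
This proves the first limit in \eqref{lyap}.

\medskip\noindent{\it Fourth moments.} Write $T_k=S_k^2-A_k$, where
$S_k=\sum_iV_{ik}$ and $A_k=\sum_iV_{ik}^2$. The even moments of a fair sign
are at most those of $N(0,1)$, so expanding the power gives
$E(S_k^8\mid\F)\le105A_k^4$. Since $T_k^4\le S_k^8+A_k^4$, we get
$E(T_k^4\mid\F)\le106A_k^4$. The triangle inequality in $\ell^4$, H\"older's
inequality and Lemma \ref{le1} give
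\begin{align*}
E\Big\{\Big(\sum_kA_k^4\Big)^{1/4}\Big\}
&\le nE\Big\{w_1^2\Big(\sum_kU_{1k}^8\Big)^{1/4}\Big\}
\le n\nu_4^{1/2}\Big\{\sum_kE(U_{1k}^8)\Big\}^{1/4}\\
&\le Cnp^{-1}\{\tr(\Sigma^4)\}^{1/4}=o(s_n).
\end{align*}
Markov's inequality yields the second limit in \eqref{lyap}. \hfill$\Box$

\subsection*{A2: Proof of Theorem 2}
We apply Theorem \ref{th1} to the centered data with a modified weight.
Dropping the index $i$, put
\[
e=X-\theta,\qquad\rho=(\|e\|^2+\|\theta\|^2)^{1/2},\qquad
M=h(\rho)e,\qquad D=V-M.
\]
Then $M=\tilde K(\|e\|)U$, where $U=U(e)$ and
$\tilde K(t)=t\,h\{(t^2+\|\theta\|^2)^{1/2}\}$. In particular $E(M)=0$.

Given $\|e\|$, the event $\theta^Te\ge0$ has probability at least $1/2$. On
it $\rho\le r\le\sqrt2\rho$, so (C4) gives $h(\rho)\le2^{L/2}h(r)$ and
$\|M\|\le2^{L/2}K(r)$. As $h(\rho)$ and $\|M\|$ are functions of $\|e\|$,
\begin{equation}\label{mom}
E\{h^2(\rho)\}\le CE\{h^2(r)\}\le Cc_0^2,\qquad E\|M\|^4\le C\nu_4\le C.
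\end{equation}
Next, (C4) and the concavity of $\tanh$ on $[0,\infty)$ give
\[
\frac{|h(r)-h(\rho)|}{h(r)+h(\rho)}
=\tanh\Big|\frac12\log\frac{h(r)}{h(\rho)}\Big|
\le L\tanh\Big|\log\frac r\rho\Big|
=L\frac{|r^2-\rho^2|}{r^2+\rho^2}\le\frac{2L|\theta^TU|}{\|e\|}.
\]
Since $V=h(r)(\theta+e)$, it follows that
\[
D=h(r)\theta+\xi U,\qquad|\xi|\le2L\{h(r)+h(\rho)\}|\theta^TU|.
\]
By \eqref{mom} and (C3), $E\|D\|^2\le Cc_0^2\|\theta\|^2=O(\sigma_n)$. For a
unit vector $a$, H\"older's inequality with exponents $2,4,4$ and Lemma
\ref{le1} give $|E(\xi a^TU)|\le Cc_0\|\theta\|\lambda/p$. Hence
$\|E(D)-c_0\theta\|\le Cc_0\|\theta\|\lambda/p$, and by \eqref{eig},
\begin{equation}\label{drift}
\|E(D)\|^2=c_0^2\|\theta\|^2+o(\sigma_n).
\end{equation}

Since $E\|V\|^2=1$ and $E\|D\|^2\to0$, we have $E\|M\|^2\to1$. By
\eqref{mom}, the weight $\tilde K$ satisfies (C2) for the sample
$e_1,\dots,e_n$. Theorem \ref{th1} therefore gives
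\[
\tilde W_n/\sigma_n\cd N(0,1),\qquad
\tilde W_n=\frac1{n(n-1)}\sum_{i\ne j}M_i^TM_j.
\]
The difference $W_n-\tilde W_n$ is the average over $i<j$ of
$f_{ij}=D_i^TD_j+D_i^TM_j+M_i^TD_j$, and its mean is $\|E(D)\|^2$. By
\eqref{mom} and Lemma \ref{le1}, for every vector $a$,
\[
E(a^TM)^2\le\{E\|M\|^4\,E(a^TU)^4\}^{1/2}\le C\|a\|^2\lambda/p.
\]
So $E(f_{12}^2)\le C(\sigma_n^2+\sigma_n\lambda/p)$. Terms $f_{ij}$ with
disjoint index pairs are independent, whence
\[
\var(W_n-\tilde W_n)\le\frac4nE(f_{12}^2)
\le C\sigma_n^2\Big(\frac1n+\frac\lambda\tau\Big)=o(\sigma_n^2).
\]
With \eqref{drift}, this shows that
$W_n=\tilde W_n+c_0^2\|\theta\|^2+o_p(\sigma_n)$, which proves \eqref{alt}.
\hfill$\Box$

\end{document}
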